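\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficient Auctions With Nonseparable Common Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A seller offers $m\ge2$ goods to $n\ge2$ buyers. Each buyer wants one good and observes one real signal about every good. Ciupan constructed auctions that are efficient in ex post equilibrium when $n\ge m$ and valuations belong to a linear, separable class, and asked about nonlinear valuations and about $m>n$. We study continuous valuations that are strictly increasing in the buyer's own signal and satisfy strict single crossing. For $n\ge m$ we construct efficient auctions for a larger class, which includes nonseparable valuations when $n>m$ or $m=2$. Under a richness condition on the attainable values, we prove that no other valuations admit an efficient auction, and that for $m>n$ an efficient auction exists only if values are private.
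\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$ be a set of buyers and $M$ a set of $m$ goods, with $n,m\ge2$. For each good $K$, buyer $i$ privately observes a signal $s_{iK}$ in a nonempty open interval $\mathcal S_{iK}$. We write $s_K\in\mathcal S_K=\prod_i\mathcal S_{iK}$ for the signals about good $K$, $s_i$ for the signals of buyer $i$, and $s_{-i}$ for those of her rivals. Buyer $i$ values good $K$ at $v_{iK}(s_K)$, and we put $v_K=(v_{1K},\dots,v_{nK})$. Values are \emph{private} if every $v_{iK}$ depends on $s_{iK}$ alone, and \emph{common} otherwise. This is the model of Ciupan \cite{ciupan}. Throughout the paper, valuations are continuous and satisfy the monotonicity and single crossing condition
\begin{equation}\label{sc}
v_{iK}\text{ and }v_{iK}-v_{jK}\text{ are strictly increasing in }s_{iK},\quad\text{for all }j\ne i.
\end{equation}
We assume neither separability nor differentiability. The coordinates of a vector $a$, in decreasing order, are denoted $a_{(1)}\ge a_{(2)}\ge\cdots$.

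\emph{Example 1.} Developers bid for building sites, and $s_{iK}>0$ is developer $i$'s estimate of site $K$. Each cares about her own estimate and about market opinion, measured by the $r$th highest estimate (the median, for instance):
\[
v_{iK}(s_K)=s_{iK}+(s_K)_{(r)}.
\]

\emph{Example 2.} Two firms bid for two licenses. Each pools the two estimates nonlinearly, giving more weight to its own:
\[
v_{iK}(s_K)=\log\left(2e^{s_{iK}}+e^{s_{jK}}\right),\qquad \{i,j\}=\{1,2\}.
\]

Neither example is additively separable in the signals. We will see that Example 2 admits an efficient auction, and that for $n\ge m\ge3$ Example 1 admits one exactly when $r>m$.

An \emph{assignment} gives $\min(n,m)$ different goods to different buyers. Its welfare is the sum of the recipients' values, and it is \emph{optimal} if it maximizes welfare. A buyer's utility is her value minus her payment. An auction may use any messages and may randomize. It is \emph{efficient} if it has an ex post equilibrium that always produces an optimal assignment. Here ex post means that each buyer's strategy is a best response to the others' strategies at every profile of signals.

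In \cite{ciupan} a buyer may receive a bundle, which is worth as much as its best element. For nonnegative values, bundles do not increase the maximal welfare, so our auctions are also efficient in that sense. For positive values our impossibility results carry over as well. Indeed, in an efficient direct auction with bundles, one can withhold all but the reportedly best good of each bundle. This leaves an optimal assignment, preserves truthful utilities, and makes no deviation more attractive.

Two definitions are needed for the main result. When $n\ge m$, call $i$ a \emph{contender} in $a\in\R^n$ if $a_i\ge a_{(m)}$. Define $\bar a$ by $\bar a_j=\min(a_j,a_{(m+1)})$ if $n>m$, and by $\bar a=0$ if $n=m$. Valuations are \emph{affine at the top} if there are continuous, strictly increasing \emph{scores} $x_{iK}=h_{iK}(s_{iK})$, constants $\lambda_i>-1$ and functions $\gamma_K:\R^n\to\R$ such that $v_K$ and $x_K$ always have the same contenders, and
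\begin{equation}\label{top}
v_{iK}=x_{iK}+\sum_{j\in N}\lambda_jx_{jK}+\gamma_K(\bar x_K)\qquad\text{for every contender }i.
\end{equation}
No functional form is imposed on $\gamma_K$ or on the values of the other buyers.

A converse requires some variety in the values, since an assignment that is optimal at all signals can always be implemented. Let $V_K=v_K(\mathcal S_K)$, and let $\one$ be the vector of ones. For $n\ge m$, valuations are \emph{rich} if:
\begin{itemize}
\item[(R1)] the set $V_K+\R\one$ is open, is invariant under permutations of the buyers, and is the same for all goods;
\item[(R2)] every signal $s_{iK}$ is part of a profile $s_K$ at which all buyers value $K$ equally.
\end{itemize}
For $m>n$, valuations are \emph{rich} if $V_K$ is open and is the same for all goods. Signals may be bounded. For instance, when $n\ge m$, Example 1 is rich whenever all the signal intervals coincide.

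\begin{theorem}\label{main}
Let $n,m\ge2$, and let the valuations be continuous and satisfy \eqref{sc}.
\begin{enumerate}
\item If $n\ge m$ and the valuations are affine at the top, an efficient auction exists. If $n\ge m\ge3$ and the valuations are rich, the converse holds.
\item If $m=2$, conditions \textup{(T1)} and \textup{(T2)} of Section \ref{two} are sufficient for an efficient auction to exist. For rich valuations they are also necessary.
\item If $m>n$ and the valuations are rich, an efficient auction exists if and only if values are private.
\end{enumerate}
\end{theorem}

The valuations of \cite{ciupan} satisfy \eqref{top} for all buyers, with constant $\gamma_K$ and with the same scores for all goods. Theorem \ref{main} therefore contains the existence result of that paper. For rich valuations it also answers the two questions with which that paper ends, on nonlinear valuations and on more goods than buyers.

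We begin with what is known for private values and for one-dimensional signals. We then review the multidimensional literature and prove the three parts of the theorem in turn. The last step is to remove the assumption that the designer knows the valuation functions.

\section{Private values and one-dimensional signals}

With private values, the mechanism of Vickrey, Clarke and Groves \cite{vickrey,clarke,groves} is efficient for all $n$ and $m$. We will use its prices for the assignment problem, which were studied by Leonard \cite{leonard}. Suppose that $n\ge m$ and that buyer $i$ values $K$ at $x_{iK}$. For $R\subseteq M$, let $W_{-i}(R)$ be the largest welfare obtainable by giving all goods of $R$ to different buyers other than $i$, with the convention $W_{-i}(M)=0$ if $n=m$. Put
\begin{equation}\label{pi}
\pi_{iK}=W_{-i}(M)-W_{-i}(M\setminus\{K\}).
\end{equation}
The best assignment that gives $K$ to $i$ has welfare $W_{-i}(M)+x_{iK}-\pi_{iK}$. Hence the outcomes that $i$ receives in optimal assignments are exactly the maximizers of $x_{iK}-\pi_{iK}$. Receiving nothing counts as $0$ in this comparison if $n>m$, and is unavailable if $n=m$.

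With common values and one signal per buyer, Maskin \cite{maskin} and Dasgupta and Maskin \cite{dm} obtain efficiency under single crossing conditions. For one good, the winner pays the value she would have at the lowest signal with which she still wins. This covers $m=1$ in our model, and our payments are built on the same idea. Cohen, Feldman, Mohan and Talgam-Cohen \cite{cfmt} characterize implementable rules for general sets of alternatives, and Aggarwal and Rubinstein \cite{ar} obtain efficient mechanisms for certain values that depend on a partner's signal. Both papers also assume one signal per agent.

\section{Common values with one signal per good}

With multidimensional signals, efficiency is exceptional. Jehiel and Moldovanu \cite{jm} show, in a linear model, that it requires private and social rates of substitution between signals to agree. Jehiel, Meyer-ter-Vehn, Moldovanu and Zame \cite{jmmz} show that, for generic valuations over social alternatives, only constant deterministic rules are ex post implementable. Bikhchandani \cite{bik} shows that nonconstant rules do exist for private goods. Eden, Feldman, Fiat, Goldner and Karlin \cite{effgk} observe that single crossing does not give efficiency even for two unit-demand buyers and two goods. They obtain a quarter of the optimal welfare for separable valuations that are submodular in the signals, using the signals of buyers who are excluded in advance.

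The closest positive result is that of Ciupan \cite{ciupan}, who constructs efficient auctions for $n\ge m$ when
\begin{equation}\label{ciu}
v_{iK}=w_i(s_{iK})+\sum_{j\ne i}f_j(s_{jK}),\qquad w_i=c_if_i+\text{constant},
\end{equation}
with $w_i$ and $w_i-f_i$ strictly increasing. This is \eqref{top} with $h_{iK}=w_i-f_i$, $\lambda_i=1/(c_i-1)$ and constant $\gamma_K$. Apart from single crossing, the necessity result in \cite{ciupan} concerns two buyers and two goods, and it presupposes linear, separable valuations.

Jehiel, Meyer-ter-Vehn and Moldovanu \cite{jmm} characterize the valuations that admit a cardinal potential, which is a sufficient condition for implementation. They also extend Roberts' theorem \cite{roberts} to certain interdependent valuations. Theorems of Roberts' type start from a given class of valuations and find the implementable rules. Here the rule is welfare maximization, and we find the valuations. The difference between two and three goods is analogous to that between two and three alternatives in Roberts' theorem.

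We start with three lemmas. Let $E_i(s)\subseteq M\cup\{0\}$ be the set of outcomes that buyer $i$ receives in optimal assignments at $s$, where $0$ means no good and $v_{i0}=0$.

\begin{lemma}\label{cont}
Let $n\ge m$. An optimal assignment gives each good to one of its contenders. If, for every $K$, the vectors $v_K$ and $x_K$ have the same contenders and $v_{iK}-x_{iK}$ is equal for all of them, then $v$ and $x$ have the same optimal assignments.
\end{lemma}

\begin{proof}
A good has at least $m$ contenders, and at most $m-1$ of them hold other goods. If its holder is not a contender, passing it to a free contender increases welfare. On assignments that use only contenders, the welfares under $v$ and $x$ differ by a constant.
\end{proof}

The next lemma is our only use of incentives in the necessity proofs. It is a version of the taxation principle and of the indifference arguments in \cite{jm,jmmz}, adapted to continuous valuations and random tie-breaking.

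\begin{lemma}\label{ic}
Suppose that an efficient auction exists, and fix $i$ and $s_{-i}$.
\begin{itemize}
\item[(a)] For goods $A$ and $B$, the difference $v_{iA}-v_{iB}$ is the same at all $s_i$ for which $A,B\in E_i$.
\item[(b)] If $E_i(s)$ has exactly two elements and the good $C$ is not one of them, both stay in $E_i$ after any sufficiently small change of $s_{iC}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{sc}, an increase of $s_{iK}$ adds strictly more welfare to the assignments that give $K$ to $i$ than to any other. Therefore
\begin{equation}\label{raise}
\text{if $K\in E_i$ and $s_{iK}$ is increased, then $E_i$ becomes $\{K\}$.}
\end{equation}
In particular, $E_i$ is a singleton on a dense set of $s_i$. By continuity, each set $\{s_i:o\in E_i\}$ is closed.

All types $s_i$ with $E_i=\{o\}$ receive $o$ with certainty. They must make the same expected payment $p_o$, or one would imitate another. Put $p_o=+\infty$ if there is no such type, and let $D_i$ be the set of outcomes that maximize $v_{io}-p_o$. Equilibrium requires $o\in D_i$ whenever $E_i=\{o\}$. Letting the increase in \eqref{raise} tend to zero gives $E_i\cap M\subseteq D_i$, which proves (a).

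We also have $D_i\subseteq E_i$. Given $o\in D_i$, slightly increase $s_{io}$ if $o$ is a good, and slightly decrease all of $s_i$ if $o=0$. Then $D_i=\{o\}$ in a neighborhood of the new point. That neighborhood contains points at which $E_i$ is a singleton, necessarily $\{o\}$. By closedness, $o\in E_i$ at the original point.

In (b), we claim that $D_i(s)=E_i(s)$. The only other possibility is $E_i(s)=\{A,0\}$ and $D_i(s)=\{A\}$. A small decrease of $s_{iA}$ would then keep $A$ in $D_i\subseteq E_i$, and \eqref{raise} would give $E_i(s)=\{A\}$, a contradiction. So $C\notin D_i(s)=E_i(s)$, and a small change of $s_{iC}$ leaves $D_i$ unchanged. Since $D_i\subseteq E_i$, this proves (b).
\end{proof}

For $n\ge m$ and $a\in\R^n$, write $a_{-i}$ for $a$ without its $i$th coordinate, and define
\[
\omega(a)=\big((a_j-a_{(m)})^+\big)_{j\in N},\qquad
\omega^i(a)=\big((a_j-(a_{-i})_{(m-1)})^+\big)_{j\ne i}.
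\]
These vectors record the gaps among the best $m$ buyers and among the best $m-1$ rivals of $i$. Since $(a_{-i})_{(m-1)}\ge a_{(m)}$, we have $\omega^i(a)=\omega^i(\omega(a))$.

\begin{lemma}\label{gaps}
Suppose that $n\ge m$, the valuations are rich, and an efficient auction exists. Let $s_{iC}$ vary while all other signals about the good $C$ are fixed.
\begin{itemize}
\item[(a)] The vector $\omega(v_C)$ is constant on the set where $i$ is not a contender.
\item[(b)] If $m\ge3$, the vector $\omega^i(v_C)$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{sc}, the set in (a) is an open interval, possibly empty. So in both parts it suffices to prove local constancy. Let $a$ and $b$ be the values of $v_C$ before and after a small change of $s_{iC}$. A \emph{top set} is a set of $m$ buyers with the highest coordinates in $a$, with ties broken in any way.

By (R1), we can give each other good any value vector close to $a$ or to a permutation of $a$, up to a multiple of $\one$. Such multiples do not affect optimality, so we omit them. We make finitely many choices of this kind below, each with a small $\eps>0$. Take the change of $s_{iC}$ so small that, for each choice, Lemma \ref{ic}(b) applies and no new assignment becomes optimal. Also require that strict inequalities between coordinates of $a$ persist in $b$. A ranking of buyers by decreasing $b$ is then also a ranking by decreasing $a$. Write $\e_p$ for the $p$th unit vector.

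(a) Suppose that $i$ is not a contender in $a$. Choose a top set $T$, a buyer $k\in T$ with $a_k=a_{(m)}$, and $j\in T\setminus\{k\}$. Let $a'$ be $a$ with coordinates $i$ and $k$ exchanged. Label the goods other than $C$ as $A$ and $K_q$, for $q\in T\setminus\{j,k\}$, and take
\[
v_A=a'+\eps(\e_i+\e_j),\qquad v_{K_q}=a+\eps\e_q.
\]
Apart from the terms in $\eps$, buyer $p$ values every good at no more than $\max(a_p,a_k)$. The sum of these bounds over any $m$ buyers is at most $\sum_{p\in T}a_p$. The terms in $\eps$ add at most $(m-1)\eps$, with equality exactly when every $q$ receives $K_q$ and $A$ goes to $i$ or $j$. All these bounds are attained by giving $(A,C)$ to $(i,j)$, and also by giving $(A,C)$ to $(j,k)$. So every optimal assignment attains them. As $a_i<a_k$, none gives $C$ to $i$, and $E_i=\{A,0\}$.

After the change, $A$ and $0$ are still in $E_i$. Thus there are two optimal assignments in which every $q$ receives $K_q$: in one, $i$ receives $A$, and in the other, $j$ receives $A$ and $i$ nothing. Now let $T$ consist of the first $m$ buyers in a ranking by $b$, and let $k$ be the last of them. The best recipients of $C$ in these two assignments are $j$ and $k$, respectively. Equality of welfare gives $b_j-b_k=a_j-a_k$. This holds for all $j\in T\setminus\{k\}$, so $\omega(b)=\omega(a)$.

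(b) If $i$ is not a contender in $a$, apply (a). Otherwise choose a top set $T$ containing $i$, and distinct $j,k\in T\setminus\{i\}$. Label the other goods as $A$, $B$ and $K_q$, for $q\in T\setminus\{i,j,k\}$, and take
\begin{equation}\label{cycle}
\begin{gathered}
v_A=a+\eps(2\e_i+\e_k),\qquad v_B=a+\eps(2\e_i+\e_j),\\
v_C=a,\qquad v_{K_q}=a+\eps\e_q.
\end{gathered}
\end{equation}
The terms in $\eps$ add at most $m\eps$, with equality exactly when every $q$ receives $K_q$ and $(A,B)$ go to $(i,j)$ or to $(k,i)$. Either choice can be completed so that the recipients are $T$. Hence every optimal assignment has one of these two forms, and $E_i=\{A,B\}$.

After the change, both forms still occur among the optimal assignments. Rank $N\setminus\{i\}$ by $b$, let $T$ consist of $i$ and the first $m-1$ buyers, and let $k$ be the last of these. This is a top set, because $i$ is a contender in $a$. The best recipients of $C$ in the two forms are $k$ and $j$. So $b_j-b_k=a_j-a_k$ for all $j\in T\setminus\{i,k\}$, and $\omega^i(b)=\omega^i(a)$.
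\end{proof}

\subsection{There are at least as many buyers as goods}

Suppose that the valuations are affine at the top and are known to the designer. We use the following rules (\emph{Auction 1}).

\begin{enumerate}
\item \emph{Bidding.} Every buyer reports her $m$ signals. The designer converts them into scores $x_{iK}$.
\item \emph{Allocation.} The designer chooses an assignment with the largest total score.
\item \emph{Payment.} Compute $\pi_{iK}$ from the scores by \eqref{pi}. If $n>m$, let $y_{iK}$ be the $m$th highest score for $K$ among the rivals of $i$. Let $z^{iK}$ have $i$th coordinate $y_{iK}$ and $j$th coordinate $\min(x_{jK},y_{iK})$ for $j\ne i$. If $n=m$, let $z^{iK}=0$. Put
\[
p_{iK}=(1+\lambda_i)\pi_{iK}+\sum_{j\ne i}\lambda_jx_{jK}+\gamma_K(z^{iK}).
\]
If buyer $i$ receives $K$, she pays $p_{iK}$ when $n>m$, and $p_{iK}-\min_Ap_{iA}$ when $n=m$. Losers pay nothing.
\end{enumerate}

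The prices $p_{iK}$ involve only the rivals' reports. The next lemma compares them with the true values.

\begin{lemma}\label{price}
Suppose that the rivals of $i$ report truthfully. If $i$ is a contender for $K$ at the true signals, then
\begin{equation}\label{surplus}
v_{iK}-p_{iK}=(1+\lambda_i)(x_{iK}-\pi_{iK}).
\end{equation}
If she is not a contender but can win $K$ with some report, then $v_{iK}-p_{iK}<0$.
\end{lemma}

\begin{proof}
For $n=m$ everyone is a contender, and \eqref{surplus} follows from \eqref{top}. For $n>m$, buyer $i$ is a contender exactly when $x_{iK}\ge y_{iK}$. In that case $(x_K)_{(m+1)}=y_{iK}$, so $\bar x_K=z^{iK}$, and \eqref{surplus} follows again.

For the second claim, note that $\pi_{iK}\ge y_{iK}$. Indeed, any assignment of $M\setminus\{K\}$ to the rivals leaves free one of the $m$ rivals with the highest scores for $K$. By Lemma \ref{cont}, a report that wins $K$ has score at least $y_{iK}$, while the true score is lower. By continuity, some signal above the true one has score exactly $y_{iK}$. At that signal \eqref{surplus} is nonpositive, and by \eqref{sc} the true value is strictly smaller.
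\end{proof}

\begin{theorem}\label{suff}
If $n\ge m$ and the valuations are affine at the top, truthful bidding is an ex post equilibrium of Auction 1, and the auction is efficient. Equilibrium utilities are nonnegative if $n>m$ or if values are nonnegative.
\end{theorem}

\begin{proof}
By Lemma \ref{cont}, truthful reports produce an optimal assignment, in which every winner is a contender. Buyer $i$'s outcome maximizes $x_{iK}-\pi_{iK}$ as described after \eqref{pi}. If $n>m$, her utility is therefore
\[
(1+\lambda_i)\max\Big(0,\max_K(x_{iK}-\pi_{iK})\Big),
\]
and by Lemma \ref{price} no other report gives more. If $n=m$, her utility is $\max_K(v_{iK}-p_{iK})+\min_Ap_{iA}$. Again no report gives more, and this amount is at least her value for the cheapest good.
\end{proof}

To see the auction at work, take Example 1 with $n=r=4$ and $m=3$, so that $v_{iK}=s_{iK}+\min_js_{jK}$. Here $x=s$, $\lambda=0$ and $\gamma_K=\min$. Let buyers $2,3,4$ have signals $(6,2,1)$, $(3,5,2)$, $(2,3,4)$. For buyer 1 we find $\pi=(6,5,4)$ and $y=(2,2,1)$, so her prices are $(8,7,5)$. If her signals are $(7,8,\frac12)$, her values are $(9,10,1)$. She prefers the second good, which is what the optimal assignment gives her.

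We turn to the converse. In the next two lemmas, assume that $n\ge m\ge3$, the valuations are rich, and an efficient auction exists. Fix a good and drop its index, so that $s_i$ is a single signal. Let
\[
Z_i(s)=\{k\ne i: v_k\ge(v_{-i})_{(m-1)}\}
\]
be the set of the best $m-1$ rivals of $i$, including ties.

\begin{lemma}\label{rivals}
The set $Z_i$, and the differences $v_j-v_k$ for $j,k\in Z_i$, do not depend on $s_i$.
\end{lemma}

\begin{proof}
We show that $k\notin Z_i(s)$ exactly when $\omega^i(v)$ is locally constant in $s_k$ at $s$. The lemma then follows from Lemma \ref{gaps}(b), since $\omega^i(v)$ is a function of $s_{-i}$ and records the differences within $Z_i$.

If $k\in Z_i(s)$, then $k$ stays in $Z_i$ as $s_k$ increases. Since $m-1\ge2$, along this increase
\[
\omega^i_k-\max_{p\ne i,k}\omega^i_p=v_k-\max_{p\ne i,k}v_p,
\]
and the right side is strictly increasing by \eqref{sc}.

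If $k\notin Z_i(s)$, at least $m-1$ buyers other than $i$ have values above $v_k$. If also $v_i>v_k$, then $k$ is not a contender, and Lemma \ref{gaps}(a) makes $\omega$, hence $\omega^i$, locally constant in $s_k$. If $v_i\le v_k$, those $m-1$ buyers are strictly above both $i$ and $k$ near $s$. There $\omega^i_k=0$ and $\omega^i_p=\omega^k_p$ for $p\ne i,k$, and $\omega^k$ does not depend on $s_k$.
\end{proof}

\begin{lemma}\label{scores}
There are an open interval $X$, increasing homeomorphisms $h_i:\mathcal S_i\to X$ and a continuous function $g:X^n\to\R$ with the following property. With $x_i=h_i(s_i)$, the vectors $v$ and $x$ have the same contenders, and $v_i=x_i+g(x)$ for each contender $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: a common scale.} Call a profile a \emph{tie} if all $n$ values are equal there. Starting from a tie, increase the signals of a nonempty set $P$ of buyers, one at a time. All buyers of highest value then belong to $P$. After the first move this follows from \eqref{sc}. A later move by $i$ preserves the set of highest buyers in $N\setminus\{i\}$, by Lemma \ref{rivals}.

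Let $\tau$ and $\tau'$ be ties, and suppose that $P=\{p:\tau'_p>\tau_p\}$ is nonempty. If $P'=\{p:\tau_p>\tau'_p\}$ were also nonempty, the highest buyers at the coordinatewise maximum of $\tau$ and $\tau'$ would lie in both $P$ and $P'$, which is impossible. So $\tau'\ge\tau$. All buyers are highest at $\tau'$, so $P=N$.

Distinct ties are therefore strictly ordered in every coordinate. By (R2), they define increasing bijections between the signal intervals, and such bijections are continuous. After relabeling signals, we may assume that all signals lie in one open interval and that the ties are the profiles $t\one$.

\emph{Step 2: the contenders.} For $u\ge t$, consider the profile at which $j$ has signal $u$ and everyone else has signal $t$. The rivals of $j$ have equal values there, by Lemma \ref{rivals}. Let $H_j(u,t)$ be the excess of $v_j$ over that value.

Take any $s$, and put $t=s_{(m)}$. Go from $t\one$ to $s$ by moving one coordinate at a time. First raise any one buyer $j$ with $s_j>t$, if there is one. Next lower all buyers whose signals are below $t$. Finally raise the remaining buyers whose signals are above $t$. We claim that at every stage the unmoved buyers have equal values, the raised buyers have strictly higher values, and the lowered buyers have strictly lower values.

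When $i$ is about to move, at most $m-2$ buyers have been raised, and at least $m-1$ of her rivals have not been lowered. So $Z_i$ is exactly the set of rivals who have not been lowered. Lemma \ref{rivals} preserves this set and the differences within it, and \eqref{sc} places $i$ as claimed. This proves the claim. It follows that $v(s)$ and $s$ have the same contenders. Moreover, if $s_k=t$, then $v_j-v_k$ does not change after the first move. Hence
\begin{equation}\label{H}
v_j(s)-v_k(s)=H_j(s_j,t)\qquad\text{whenever }s_j\ge s_k=t=s_{(m)}.
\end{equation}

\emph{Step 3: additivity.} Let $u\ge w\ge t$ and $j\ne k$. Start with $s_j=u$ and all other signals equal to $w$. Lower the signals outside $\{j,k\}$ to $t$, one at a time. By Lemma \ref{rivals} and \eqref{sc}, the inequalities $v_j\ge v_k\ge v_p$ for $p\ne j,k$ persist, and $v_j-v_k$ stays equal to $H_j(u,w)$. At the end $s_{(m)}=t$, so \eqref{H} gives
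\[
H_j(u,w)=H_j(u,t)-H_k(w,t).
\]
Taking $u=w$ shows that all $H_j$ are the same function $H$, and then $H(u,t)=H(u,w)+H(w,t)$. Fix $t_0$, and put $h(u)=H(u,t_0)$ for $u\ge t_0$ and $h(u)=-H(t_0,u)$ otherwise. Then $h$ is continuous and strictly increasing, and $H(u,t)=h(u)-h(t)$. By \eqref{H}, the lemma holds with $x_i=h(s_i)$ and $g=v_{(1)}-x_{(1)}$.
\end{proof}

\begin{theorem}\label{nec}
If $n\ge m\ge3$, the valuations are rich, and an efficient auction exists, then the valuations are affine at the top.
\end{theorem}

\begin{proof}
Apply Lemma \ref{scores} to every good $K$, obtaining $X_K$, $x_K$ and $g_K$. By Lemma \ref{cont}, the optimal assignments are those with the largest total score. For a set $T$ of $m$ buyers, let
\[
U_{TK}=\{x\in X_K^n: x_p>x_l\text{ for all }p\in T,\ l\notin T\}.
\]
These sets are nonempty, open and convex, and their union over $T$ is dense in $X_K^n$.

Fix distinct goods $A,B,C$, distinct buyers $i,j,k\in T$, and $x_A\in U_{TA}$. Put $a=v_A-\eps(2\e_i+\e_k)$, with $\eps$ so small that $T$ is the only top set of $a$ and that (R1) allows the other goods to be chosen as in \eqref{cycle}. The resulting score vector $x_B$ lies in $U_{TB}$. Exactly two assignments are optimal, and they give $(A,B,C)$ to $(i,j,k)$ and to $(k,i,j)$.

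Replace $x_A$ by any nearby $x'$, and keep $x_B$ fixed. Let $\eta$ be the resulting change of $v_{iA}-v_{kA}$. By (R1), we can replace $v_C$ by $a+\eta\e_j$, up to a multiple of $\one$. The same two assignments are then optimal, so $A,B\in E_i$. Now increase buyer $i$'s scores for both $A$ and $B$ by a small $r>0$. Every assignment that gives her $A$ or $B$ gains $r$ in total score, and the others gain nothing. So $A,B\in E_i$ still holds, and Lemma \ref{ic}(a) gives
\begin{equation}\label{slope}
g_A(x'+r\e_i)-g_A(x')=g_B(x_B+r\e_i)-g_B(x_B).
\end{equation}

The right side is a continuous function $\rho(r)$ that does not depend on $x'$. Using \eqref{slope} at $x'$ and at $x'+r\e_i$ gives $\rho(r+r')=\rho(r)+\rho(r')$ for small $r,r'\ge0$. Thus $\rho$ is linear near zero, and $\partial g_A/\partial x_i$ exists and is constant near $x_A$. Since $x_A$ was arbitrary, this derivative is constant on $U_{TA}$. The same holds for every good, and \eqref{slope} shows that the constant does not depend on the good. Call it $\lambda_{iT}$.

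It does not depend on $T$ either. A segment in direction $\e_i$, on which $x_i$ is the highest score and all other scores are equal, lies in the closure of every $U_{TK}$ with $i\in T$. By continuity, the slope of $g_K$ on this segment equals each $\lambda_{iT}$. Write $\lambda_i$ for the common value. By \eqref{sc}, $1+\lambda_i>0$.

The continuous function $\gamma_K(x)=g_K(x)-\sum_j\lambda_jx_j$ has zero derivative on $U_{TK}$ in every coordinate of $T$. If $n=m$, it is constant. If $n>m$ and $x\in U_{TK}$, lower the coordinates in $T$ towards $x_{(m+1)}$. In the limit we obtain $\gamma_K(x)=\gamma_K(\bar x)$, and by density this holds on all of $X_K^n$. This is \eqref{top}.
\end{proof}

Theorems \ref{suff} and \ref{nec} prove part (1) of Theorem \ref{main}. They also settle Example 1 for $n\ge m\ge3$. If $r>m$, then $(s_K)_{(r)}=(\bar s_K)_{(r)}$, so the valuations are affine at the top. If $r\le m$, a representation \eqref{top} would force the scores to equal the signals up to constants, since any two signals can belong to contenders. Buyer $i$'s value would then have slope $1+\lambda_i$ in her signal in each of the first $m$ ranks. But its slope is $2$ in rank $r$ and $1$ in the others.

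For analytic valuations, the additional freedom disappears, and separability becomes a consequence of efficiency.

\begin{corollary}
Let $n\ge m\ge3$, and let the valuations be rich and real analytic. An efficient auction exists if and only if there are scores and constants $\lambda_i>-1$ for which \eqref{top} holds for all buyers with constant $\gamma_K$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{suff}. For necessity, use the scores constructed above and fix a good. On the open set where $j$ and $k$ are strictly the best two buyers, $v_j-v_k$ does not depend on any third signal. By analyticity this is true everywhere. We can make $j$ and $k$ contenders by lowering the other signals, so $v_j-v_k=x_j-x_k$ everywhere. Hence \eqref{top} holds for all buyers, and the scores and $\gamma_K(\bar x_K)$ are analytic in the signals. The latter does not depend on $s_p$ on the open set where $p$ is strictly best. As this holds for every $p$, it is constant.
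\end{proof}

\subsection{There are exactly two goods}\label{two}

Let $M=\{A,B\}$. Define the \emph{lead} of buyer $i$ by
\[
d_{iK}=v_{iK}-\max_{p\ne i}v_{pK}.
\]
It is continuous and strictly increasing in $s_{iK}$. Let $L\in(0,\infty]$ be the supremum of all leads; it is not attained. For $j\ne i$, let $O_{ijK}$ be the open set of profiles $s_K$ at which either $d_{iK}>0$, or $i$ and $j$ both have higher values than every other buyer. On this set $|d_{iK}|<L$. The conditions in Theorem \ref{main} are the following.

\begin{itemize}
\item[(T1)] Changing $s_{iK}$ alone, within the range where $i$ is not a contender, does not change $\omega(v_K)$.
\item[(T2)] For all $i\ne j$ there is a continuous, strictly increasing $\phi_{ij}:(-L,L)\to\R$ such that, for both goods $K$, the function $v_{iK}-\phi_{ij}(d_{iK})$ is constant on every segment in $O_{ijK}$ along which only $s_{iK}$ varies.
\end{itemize}

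Condition (T1) says that a buyer below second place affects neither who leads nor by how much. Condition (T2) says that a buyer in one of the first two places converts gains in her lead into gains in her value in the same way for both goods. The conversion need not be linear.

Fix $i$ and $s_{-i}$, and write $d_K$ for $d_{iK}$ as a function of $s_{iK}$. We first find the lead that $i$ needs in order to win.

\begin{lemma}\label{kappa}
Assume \textup{(T1)}. There are $\kappa\in[0,L)\cup\{\infty\}$ and $j\ne i$, both independent of $s_i$, such that $E_i$ is the set of maximizers when $A,B,0$ are given the numbers $d_A,d_B,-\kappa$. Moreover, $s_K\in O_{ijK}$ whenever $d_K>-\kappa$.
\end{lemma}

\begin{proof}
For $n=2$, take $\kappa=\infty$ and let $j$ be the other buyer. Suppose that $n\ge3$. Let $\mu_K$ be the highest value for $K$ among the rivals of $i$, and let $e_K\ge0$ be its excess over the second highest. The best assignments in which $i$ receives $A$, $B$ and nothing have welfare $\mu_A+\mu_B$ plus $d_A$, $d_B$ and $-\tilde\kappa$, respectively. Here $\tilde\kappa=\min(e_A,e_B)$ if one buyer is the unique best rival for both goods, and $\tilde\kappa=0$ otherwise. We must replace $\tilde\kappa$ by a number that does not depend on $s_i$.

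The function $d_K+e_K$ is strictly increasing by \eqref{sc}, and it is negative exactly when $i$ is not a contender. By (T1) and continuity, $e_K$ equals a constant $\delta_K<L$ wherever $d_K+e_K\le0$. If that never happens, put $\delta_K=\infty$. Since $d_K$ is strictly increasing, $d_K+e_K$ and $d_K+\delta_K$ always have the same sign, with zero counted as a sign.

Consider the interval on which $d_K\le0$. If $\delta_K=0$, then $e_K=0$ throughout it. If $\delta_K>0$, then $e_K>0$ throughout it, so the best rival is unique and, by continuity, does not change. Call her $j_K$ if the interval is nonempty. If $j_A$ and $j_B$ are both defined and equal, let $j$ be this buyer and put $\kappa=\min(\delta_A,\delta_B)$. Otherwise put $\kappa=0$ and take any $j\ne i$.

Let $d=\max(d_A,d_B)$. The first assertion follows if $d+\tilde\kappa$ and $d+\kappa$ have the same sign. For $d>0$ both are positive. For $d\le0$, either $\tilde\kappa=\kappa=0$ or $j_A=j_B$. In the latter case, compare $d+e_K$ with $d+\delta_K$. They are equal if $d_K+e_K\le0$, and both are positive otherwise. Taking the minimum over $K$ proves the assertion.

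Finally, suppose that $d_K>-\kappa$. If $d_K>0$, then $s_K\in O_{ijK}$. Otherwise $\kappa>0$, buyer $j$ is the unique best rival, and $d_K+e_K>0$. So $i$ and $j$ are strictly the best two buyers.
\end{proof}

Assume (T2) as well, and put $\phi=\phi_{ij}$. By the lemma and continuity,
\begin{equation}\label{alpha}
v_{iK}=\phi(d_K)+\alpha_K\qquad\text{whenever }d_K\ge-\kappa,
\end{equation}
where $\alpha_K$ does not depend on $s_i$. This defines $\alpha_K$ for every good that $i$ can receive in an optimal assignment, and for both goods if $\kappa=\infty$. The following rules (\emph{Auction 2}) are therefore well defined.

\begin{enumerate}
\item \emph{Bidding.} Every buyer reports her two signals.
\item \emph{Allocation.} The designer chooses an assignment that is optimal for the reports.
\item \emph{Payment.} For each buyer, compute $\kappa$, $\phi$ and $\alpha_K$ from the rivals' reports. If she receives $K$, she pays $\alpha_K+\phi(-\kappa)$ when $\kappa<\infty$, and $\alpha_K-\min(\alpha_A,\alpha_B)$ when $\kappa=\infty$. Losers pay nothing.
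\end{enumerate}

\begin{theorem}\label{twothm}
Let $m=2$. Under \textup{(T1)} and \textup{(T2)}, truthful bidding is an ex post equilibrium of Auction 2, the auction is efficient, and equilibrium utilities are nonnegative if values are. Conversely, rich valuations that admit an efficient auction satisfy \textup{(T1)} and \textup{(T2)}.
\end{theorem}

\begin{proof}
Let the rivals of $i$ be truthful. If $\kappa=\infty$, every report wins a good, and winning $K$ gives utility $\phi(d_K)+\min(\alpha_A,\alpha_B)$. A truthful report maximizes this by Lemma \ref{kappa}. One good has price zero, so the maximum is nonnegative if values are.

If $\kappa<\infty$, winning a good with $d_K\ge-\kappa$ gives utility $\phi(d_K)-\phi(-\kappa)$, by \eqref{alpha}. Suppose that $d_K<-\kappa$ but some report wins $K$. Then a signal above the true one has lead exactly $-\kappa$, and at that signal the value of $K$ equals its price. So the true utility of winning $K$ is negative. By Lemma \ref{kappa}, a truthful report is again optimal, and its utility is nonnegative.

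For the converse, (T1) is Lemma \ref{gaps}(a). To prove (T2), fix $i\ne j$. Along an open segment in $O_{ijK}$ on which only $s_{iK}$ varies, $v_{iK}$ is a continuous, strictly increasing function of $d_{iK}$. Call this function a \emph{track} of good $K$. Its domain is an open interval.

The domains of the tracks of each good cover $(-L,L)$. Indeed, the gap between the two highest values is continuous on $\mathcal S_K$, vanishes somewhere by (R2), and has supremum $L$ for both goods by (R1). So it takes every value in $[0,L)$. By (R1) we can put $i$ and $j$ in the first two places, in either order, and slightly lower all other values.

Suppose that $s_A\in O_{ijA}$, $s_B\in O_{ijB}$ and $d_{iA}=d_{iB}=d$. Then $A,B\in E_i$. This is immediate for $n=2$. For $n\ge3$ it follows from the welfare calculation in Lemma \ref{kappa}, because either $d\ge0$, or $j$ is the unique best rival for both goods and $e_A,e_B>-d$. By Lemma \ref{ic}(a), a track of $A$ and a track of $B$ therefore differ by a constant on their common domain. The same holds for two tracks of one good, since near any common point both can be compared with a track of the other good.

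As $(-L,L)$ is an interval, the tracks can be joined, after adding constants, into one continuous, strictly increasing function $\phi_{ij}$ that differs from each of them by a constant. This is (T2).
\end{proof}

With two goods, Example 1 admits an efficient auction for every $r$. Theorem \ref{suff} covers $r\ge3$. For $r=1$ and $r=2$, condition (T1) is immediate, and (T2) holds with $\phi_{ij}(d)=d+\max(d,0)$ and $\phi_{ij}(d)=d+\min(d,0)$, respectively. For two buyers, the conditions can be solved explicitly.

\begin{corollary}
Let $n=m=2$, and let the valuations be rich and nondecreasing in all signals. An efficient auction exists if and only if there are continuous, strictly increasing scores $x_{iK}=h_{iK}(s_{iK})$, with $x_{1K}-x_{2K}$ having the same range for both goods, and functions $\Phi_1,\Phi_2$ such that
\[
v_{iK}=x_{jK}+\Phi_i(x_{iK}-x_{jK}),\qquad\{i,j\}=\{1,2\},\quad K\in\{A,B\}.
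\]
\end{corollary}

\begin{proof}
Suppose that the formula holds. By \eqref{sc}, both $v_{iK}-x_{jK}$ and $d_{iK}$ are strictly increasing functions of $x_{iK}-x_{jK}$, and these functions do not depend on $K$. So the optimal assignment is implemented by charging buyer $i$ the price $x_{jK}$ for $K$.

Conversely, (T2) gives $v_{iK}=\phi_{ij}(d_{iK})+x_{jK}$, where $x_{jK}$ is a continuous function of $s_{jK}$ alone. Subtracting the two equations gives
\[
x_{1K}-x_{2K}=\chi(d_{1K}),\qquad\chi(d)=\phi_{12}(d)-d-\phi_{21}(-d).
\]
For both goods, $d_{1K}$ has range $(-L,L)$. Since $v_{2K}=\phi_{12}(d_{1K})-d_{1K}+x_{2K}$ is nondecreasing in $s_{1K}$, the function $\phi_{12}(d)-d$ is nondecreasing. Thus $\chi$ is strictly increasing, and so are the scores. Substituting $d_{1K}=-d_{2K}=\chi^{-1}(x_{1K}-x_{2K})$ gives the formula.
\end{proof}

Example 2 has this form, with $x=s$ and $\Phi_i(u)=\log(2e^u+1)$. Each firm pays its rival's reported signal for the license that it wins.

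\subsection{There are fewer buyers than goods}

Some goods now remain unsold. A signal about a good that buyer $i$ does not receive can affect whether that good is sold, and hence which good is left for her. We show that this rules out common values.

\begin{theorem}\label{many}
If $m>n$ and the valuations are rich, an efficient auction exists if and only if values are private.
\end{theorem}

\begin{proof}
For private values, use the Vickrey--Clarke--Groves mechanism. Conversely, fix buyers $i\ne j$, a good $C$ and a profile $s_C$, and put $a=v_C(s_C)$. Since $m\ge n+1$, we can choose distinct goods $A$, $B$ and $K_q$, for $q\ne i,j$, all different from $C$. By richness, for small $\eps>0$ we can arrange that
\[
v_{iA}=a_i+2\eps,\qquad v_{jA}=a_j+\eps,\qquad v_{iB}=a_i+\eps,\qquad v_{qK_q}=a_q+\eps,
\]
and that $v_{pK}=a_p-\eps$ for all remaining pairs $(p,K)$ with $K\ne C$.

Every assignment serves all buyers. Each $q\ne i,j$ obtains at most $a_q+\eps$, and obtains this only from $K_q$. Buyers $i$ and $j$ together obtain at most $a_i+a_j+2\eps$, with equality only if they receive $(A,C)$ or $(B,A)$. So exactly two assignments are optimal, and $E_i=\{A,B\}$.

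After a small change of $s_{iC}$, no other assignment is optimal, and by Lemma \ref{ic}(b) both of these still are. The difference of their welfares depends on $s_{iC}$ only through $v_{jC}$. Thus $v_{jC}$ is locally constant in $s_{iC}$ at every profile. As $\mathcal S_{iC}$ is an interval, $v_{jC}$ does not depend on $s_{iC}$.
\end{proof}

This completes the proof of Theorem \ref{main}. As an application, take the valuations \eqref{ciu} with all $c_i>1$ and with signal intervals that do not depend on the good. Then $V_K$ is the image of a fixed open box of scores under an affine map with determinant $1+\sum_j\lambda_j>0$. These valuations are rich and not private. So the efficiency obtained in \cite{ciupan} for $n\ge m$ cannot be achieved for them by any auction when $m>n$.

\section{Common values when the designer does not know the valuations}

The auctions of \cite{dm} and \cite[Section 5]{ciupan} do not require the designer to know the valuation functions, as long as the buyers know them. Our larger classes have the same property. We use the standard device of checking the buyers' reports of commonly known information against each other, as \cite{ciupan} does with the coefficients of the bids.

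Call a profile of valuation functions \emph{admissible} if it is continuous and nonnegative, satisfies \eqref{sc}, and either is affine at the top with $n\ge m$, or satisfies (T1) and (T2) with $m=2$. For each admissible profile, fix one applicable version of Auction 1 or Auction 2. We combine them as follows (\emph{Auction 3}).

\begin{enumerate}
\item \emph{Bidding.} Every buyer names an admissible profile and reports her signals.
\item \emph{Allocation.} If all buyers name the same profile, its auction is run on the reported signals. Otherwise nothing is sold.
\item \emph{Payment.} Buyers pay what that auction prescribes, and pay nothing if nothing is sold.
\end{enumerate}

\begin{theorem}
Auction 3 is efficient whenever the true valuation functions are admissible and known to all buyers.
\end{theorem}

\begin{proof}
Suppose that the rivals of $i$ name the true profile and report their true signals. If $i$ names the true profile, Theorem \ref{suff} or Theorem \ref{twothm} shows that reporting her true signals is optimal and gives nonnegative utility. Naming any other profile gives zero. So truthful bidding is an ex post equilibrium, and it produces an optimal assignment.
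\end{proof}

\section{Conclusion}

Among continuous, rich valuations that satisfy \eqref{sc}, we have determined exactly which admit an efficient auction, for all $n,m\ge2$. When $n=m\ge3$, the separable form used in \cite{ciupan} is necessary, up to rescaling each signal and adding a constant to the values of each good. When $n>m\ge3$, the signals of buyers outside the first $m$ places may also enter nonlinearly. With two goods, even the signals of the two leading buyers may interact. With more goods than buyers, only private values remain.

The auctions do not need richness, but our converses use it, and they concern ex post equilibrium only. We leave open the classification when different goods have different ranges of values, and the classification for Bayesian equilibrium under a fixed prior.

\end{document}
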